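# Do the probabilities of exceeding expected $m$-generalized order statistics determine the distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the probabilities that a random variable exceeds its expected $m$-generalized order statistics determine its distribution up to location and scale. We consider continuous distributions supported on an interval bounded from below, fix the rank and the common difference, and let the minimal parameter range over $(0,\infty)$. The answer is positive if $1-F(y)\le\exp(-y^{c/\ln\ln y})$ for large $y$ and some $c>\varphi^{-3}\ln\varphi$, where $\varphi$ is the golden ratio. This constant is best possible. The answer is negative for lognormal distributions and for power tails. In particular, a generalized Pareto distribution is determined if and only if it is exponential or has bounded support.

Mathematics Subject Classification 2020: 62E10, 62G30, 60J05.

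Keywords and phrases: $m$-generalized order statistics, $k$-th record values, exceedance probability, characterization, Lyness recurrence.

## 1 Introduction

A classical problem in the theory of ordered random variables is to decide which of their numerical characteristics identify the underlying distribution. The expected sample extremes, for instance, do so (Chan, 1967). Characteristics that are free of location and scale are of special interest, since they describe the shape of the distribution alone.

In this paper, we study the probability that a random variable exceeds one of its expected generalized order statistics (GOS). Arab, Lando, Oliveira and Rychlik (2026) showed that, if the baseline distribution $F$ is comparable with a reference distribution $G$ in the convex transform order, then this probability is bounded by its value under $G$. They also computed the bound for generalized Pareto distributions. We ask the inverse question: if $F$ attains these bounds, and no order relation is assumed, must $F$ coincide with $G$ up to location and scale?

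The closest earlier result is due to van Zwet (1964). For smooth distributions with finite means, he showed that the inequalities $F(\mathbb EX_{i:n})\le G(\mathbb EY_{i:n})$, for all $i$ and $n$, characterize the convex transform order. Hence the whole triangular array identifies the distribution. Arab, Lando and Oliveira (2025) derived from such bounds a characterization of a log-logistic distribution, and Lando and Es-Salih Benjrada (2025) used them for testing.

The full array contains statistics that concentrate at every quantile. No such localization is available when the rank is fixed, and the problem then becomes one of uniqueness for an integral equation. For records from a Weibull distribution, this is a convolution equation on the multiplicative half-line, covered by the theorem of Deny (1960); see also Rao and Shanbhag (1994). For a general baseline it has no group structure, and we know of no earlier result.

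We prove uniqueness for every fixed rank and common difference under a tail bound alone, within the continuous distributions supported on an interval bounded from below. We also find the optimal constant in this bound. The proof shows that non-uniqueness forces two paths of a Markov chain to interlace. The increments along these paths approximately satisfy an inequality version of the recurrence $z_{j-1}z_{j+1}=1+z_j$ of Lyness (1942), whose fixed point is the golden ratio. The last two sections treat smaller and larger sets of parameters.

## 2 Preliminaries and main theorem

Let $\mathcal F$ be the family of continuous distribution functions whose support is an interval with a finite left endpoint $F^{-1}(0)$. Two distributions are *of the same type* if they differ only by location and scale.

Fix an integer $r\ge1$ and a real $\mu\ge0$. Given independent standard exponential variables $E_1,\ldots,E_r$, put
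$$Y_\gamma=\sum_{i=1}^r\frac{E_i}{\gamma+(i-1)\mu},\qquad \gamma>0.$$
The $r$-th $m$-GOS with minimal parameter $\gamma$, common difference $\mu$ and baseline $F$ is $X_{r,\gamma,\mu}=F^{-1}(1-e^{-Y_\gamma})$. According to Lemma 3.1.2 in Kamps (1995), $Y_\gamma$ has density
$$M(\gamma)e^{-\gamma x}w(x),\qquad M(\gamma)=\prod_{i=1}^r\bigl(\gamma+(i-1)\mu\bigr),\quad w(x)=\frac1{(r-1)!}\Bigl(\frac{1-e^{-\mu x}}{\mu}\Bigr)^{r-1},\tag{1}$$
where $w(x)=x^{r-1}/(r-1)!$ if $\mu=0$. Following Arab et al. (2026), we consider
$$\pi^F_{r,\gamma,\mu}=F(\mathbb EX_{r,\gamma,\mu})=1-\mathbb P(X\ge \mathbb EX_{r,\gamma,\mu}),\qquad X\sim F,$$
which equals $1$ when the expectation is infinite.

**Definition 1.** We say that $F\in\mathcal F$ is *$(r,\mu)$-determinate* if every $G\in\mathcal F$ with $\pi^G_{r,\gamma,\mu}=\pi^F_{r,\gamma,\mu}$ for all $\gamma>0$ is of the same type as $F$.

**Theorem 1.** *Let $\varphi=(1+\sqrt5)/2$ and $c_*=\varphi^{-3}\ln\varphi\approx0.1136$.*

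*(a) If $F\in\mathcal F$ and, for some $c>c_*$ and all large $y$,*
$$1-F(y)\le\exp\bigl(-y^{c/\ln\ln y}\bigr),$$
*then $F$ is $(r,\mu)$-determinate for every $r\ge1$ and $\mu\ge0$.*

*(b) There exists $F\in\mathcal F$ with $1-F(y)=\exp\bigl(-y^{(c_*+o(1))/\ln\ln y}\bigr)$ as $y\to\infty$ that is not $(r,\mu)$-determinate for any $r\ge1$ and $\mu\ge0$.*

Part (b) concerns the constant only. We do not claim that every distribution with a heavier tail fails to be determinate. The theorem is proved in Section 3, after the following reformulation.

Let $\mathcal H$ be the family of continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. The formula $h_F(x)=F^{-1}(1-e^{-x})-F^{-1}(0)$ maps $\mathcal F$ onto $\mathcal H$, and two distributions are of the same type exactly when their images are proportional. With $h=h_F$ and $L_h(\gamma)=\mathbb Eh(Y_\gamma)$, we have
$$1-\pi^F_{r,\gamma,\mu}=\exp\bigl(-h^{-1}(L_h(\gamma))\bigr).\tag{2}$$

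Call $h$ *admissible* if, for some $\gamma_0\ge0$, $L_h(\gamma)$ is finite exactly when $\gamma>\gamma_0$. By monotone and dominated convergence, $h^{-1}\circ L_h$ is then a decreasing homeomorphism of $(\gamma_0,\infty)$ onto $(0,\infty)$. Denote its inverse by $k$, and define
$$Kg(t)=\mathbb Eg(Y_{k(t)}),\qquad t>0.$$
The operator $K$ preserves nondecreasing functions, and $Kh=h$. By (2), a distribution $G\in\mathcal F$ satisfies $\pi^G_{r,\gamma,\mu}=\pi^F_{r,\gamma,\mu}$ for all $\gamma>\gamma_0$ if and only if $Kh_G=h_G$.

Put $S=E_1+\cdots+E_r$. Since $E_1\le\gamma Y_\gamma\le S$,
$$e^{-s}\le\mathbb P(\gamma Y_\gamma\ge s)\le(1+s)^{r-1}e^{-s},\qquad s\ge0.\tag{3}$$
Let $f\in\mathcal H$ satisfy $Kf=f$. Then $f(t)\ge f(x)\mathbb P(Y_{k(t)}\ge x)$, so
$$\ln f(x)-\ln f(t)\le k(t)x,\qquad t,x>0.\tag{4}$$
We associate with $f$ the Doob transform of $K$, that is, the Markov chain $(T_n)$ on $(0,\infty)$ with transition density
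$$q(t,x)=\frac{M(k(t))}{f(t)}\,e^{-k(t)x}\,w(x)f(x).\tag{5}$$
We write $q(t,V)=\int_Vq(t,x)\,dx$.

## 3 $m$-Generalized order statistics with a fixed common difference

### 3.1 Light tails

We begin with the inequality that produces the constant $c_*$.

**Lemma 1.** *There are $\kappa_1,\kappa_2>0$ with $\kappa_1+\kappa_2=c_*$ such that, whenever $D_0,\ldots,D_3>1$ satisfy*
$$(D_j-1)(D_{j+2}-1)\ge2(D_{j+1}+1)\tag{6}$$
*for $j=0,1$, we have*
$$\ln\frac{D_1+D_2}{\sqrt{(1+D_1)(1+D_2)}}\le\kappa_1\frac{D_1+D_2}2+\kappa_2\frac{D_0+D_3}2 .$$

*Proof.* Write $D_j=2z_j+1$, so that (6) reads $z_jz_{j+2}\ge1+z_{j+1}$. Put $a=(D_1+D_2)/2=1+z_1+z_2$ and $b=(D_0+D_3)/2$. Then
$$1+b\ge2+\frac{1+z_1}{z_2}+\frac{1+z_2}{z_1}=\frac{a(a-1)}{z_1z_2}.$$
As $4z_1z_2\le(a-1)^2$, the point $(a,b)$ lies in the convex set $\mathcal R=\{a>1,\ (a-1)(b-3)\ge4\}$. Moreover, the left-hand side of the claimed inequality is
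$$\frac12\ln\frac{a^2}{a+z_1z_2}\le\frac12\ln\frac{a(1+b)}{a+b}=:\Phi(a,b).$$

The second derivative of $2\Phi$ in the direction $(\xi,\zeta)$ is
$$-\frac{\xi^2}{a^2}-\frac{\zeta^2}{(1+b)^2}+\frac{(\xi+\zeta)^2}{(a+b)^2}.$$
On $\mathcal R$ we have $2b(a-1)\ge1$, that is, $a^2+(1+b)^2\le(a+b)^2$. By the Cauchy–Schwarz inequality, $\Phi$ is therefore concave on $\mathcal R$.

Let $\Delta=\varphi^3=2+\sqrt5$. Then $(\Delta-1)(\Delta-3)=4$ and $\Phi(\Delta,\Delta)=\ln\varphi=c_*\Delta$. Concavity gives
$$\Phi(a,b)\le c_*\Delta+\frac{a-\Delta}{4\Delta}+\Bigl(\frac1{2(1+\Delta)}-\frac1{4\Delta}\Bigr)(b-\Delta).$$
The two coefficients are positive, and their sum is $1/(2+2\Delta)<0.1<c_*$. The inequality between arithmetic and geometric means shows that, on $\mathcal R$,
$$0\le\frac{a-\Delta}{\Delta-1}+\frac{b-\Delta}{\Delta-3}.$$
Add the positive multiple of this inequality that raises the sum of the coefficients to $c_*$. The constant terms cancel, and we obtain $\Phi(a,b)\le\kappa_1a+\kappa_2b$. ∎

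Next we describe the consequences of non-uniqueness. Given $f$ as in (5) and an increasing sequence $(x_j)$, we use the notation
$$u_j=\ln f(x_j),\qquad k_j=k(x_j),\qquad \sigma_j=k_jx_{j+2},\qquad\eta_j=\sigma_j-(u_{j+2}-u_j).$$
Note that $\eta_j\ge0$ by (4).

**Lemma 2.** *Let $h$ be admissible, let $g\in\mathcal H$ satisfy $Kg=g$ without being proportional to $h$, and put $f=g+h$. Then there are $\delta>0$ and a sequence $0<x_0<x_1<\cdots$ tending to infinity such that:*

*(i) $u_{j+1}-u_j\ge\delta$ for all $j$, and $h(x_j)\ge\delta f(x_j)$ for odd $j$;*

*(ii) $\displaystyle\sum_{j\ge1}\frac{q(x_{j-1},x_{j+2})+q(x_{j+1},x_{j+2})}{q(x_j,x_{j+2})}<\infty$;*

*(iii) $\displaystyle\sum_{j<N}\eta_j\le(r+1)\sum_{j<N}\ln(r+1+\sigma_j)+O(1)$ as $N\to\infty$.*

*Proof.* Let $T$ and $T'$ be independent copies of the chain (5), started at $1$. The sequence $1/f(T_n)$ is a positive martingale, so $T_n$ converges almost surely in $(0,\infty]$. From any compact subinterval of $(0,\infty)$, the probability of leaving in one step is bounded away from zero. Hence $T_n\to\infty$.

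Put $\rho=g/f$. Then $\rho(T_n)$ is a martingale with values in $(0,1)$. Its limit $\rho_\infty$ is nondegenerate, because $\rho(T_1)$ is. Choose $0<\rho_-<\rho_+<1$ such that both $\{\rho_\infty<\rho_-\}$ and $\{\rho_\infty>\rho_+\}$ have positive probability, and set
$$V_-=\{\rho\le\rho_-\},\qquad V_+=\{\rho\ge\rho_+\}.$$
The event $\Omega_0$ that $T$ eventually stays in $V_+$ and $T'$ eventually stays in $V_-$ has positive probability.

Define $\varepsilon(t)=q(t,V_\mp)$ for $t\in V_\pm$, and $\varepsilon(t)=0$ elsewhere. By the orthogonality of martingale increments,
$$\sum_n\mathbb E\varepsilon(T_n)\le(\rho_+-\rho_-)^{-2}\sum_n\mathbb E\bigl(\rho(T_{n+1})-\rho(T_n)\bigr)^2<\infty.\tag{7}$$

*Construction of the sequence.* Since $k$ is decreasing, (5) gives $q(s,x)q(t,y)\le q(s,y)q(t,x)$ whenever $(s-t)(x-y)<0$. Consider the event
$$T_n,T_{n+1}\in V_+,\qquad T'_l,T'_{l+1}\in V_-,\qquad(T_n-T'_l)(T_{n+1}-T'_{l+1})<0.$$
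Conditioning on $(T_n,T'_l)=(s,t)$ and integrating the last inequality over $x\in V_+$ and $y\in V_-$, we see that its probability is at most $\mathbb E\varepsilon(T_n)\,\mathbb E\varepsilon(T'_l)$. By (7), it almost surely occurs for only finitely many pairs $(n,l)$.

Thus, almost surely on $\Omega_0$, there is $n_0$ such that, for all $n,l\ge n_0$, we have $T_n\in V_+$, $T'_l\in V_-$, and
$$T_n<T'_l\iff T_{n+1}<T'_{l+1}.$$
Both paths tend to infinity, so we can find $n,l\ge n_0$ with $T_n<T'_l<T_{n+1}$. By induction, $x_{2i}=T_{n+i}$ and $x_{2i+1}=T'_{l+i}$ define an increasing sequence.

*Property (i).* For even $j$,
$$\rho_+f(x_j)\le g(x_j)\le g(x_{j+1})\le\rho_-f(x_{j+1}).$$
For odd $j$,
$$(1-\rho_-)f(x_j)\le h(x_j)\le h(x_{j+1})\le(1-\rho_+)f(x_{j+1}).$$
Both claims follow.

*Property (ii).* Let $\nu(n)=\min\{l:T'_l>T_n\}$. Conditionally on $T$, this is a finite stopping time for $T'$. For $i=0,1$, the strong Markov property gives
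$$\mathbb E\left[\frac{q(T_{n+i},T'_{\nu(n)+1})}{q(T'_{\nu(n)},T'_{\nu(n)+1})};\ T_{n+i}\in V_+,\ T'_{\nu(n)+1}\in V_-\right]\le\mathbb E\varepsilon(T_{n+i}).$$
By (7), these ratios are almost surely summable in $n$ on $\Omega_0$. For large $n$, $T'_{\nu(n)}$ is the term of $(x_j)$ lying between $T_n$ and $T_{n+1}$. This proves the convergence of the sum over odd $j$. Exchanging the roles of the two chains deals with even $j$.

*Property (iii).* The function $\chi(s)=e^s(r+1+s)^{-r-1}$ is increasing on $[0,\infty)$, so
$$\int_0^\infty\frac{f(t)}{f(x)}\chi(k(t)x)\,q(t,x)\,dx=\mathbb E\chi\bigl(k(t)Y_{k(t)}\bigr)\le\mathbb E\chi(S)\le\int_0^\infty\frac{ds}{(r+1+s)^2}\le1.$$
Hence $\prod_{n<N}\chi(k(T_n)T_{n+1})f(T_n)/f(T_{n+1})$ is a positive supermartingale, and so it is almost surely bounded. The same holds for $T'$. Taking logarithms and adding gives (iii).

Almost every outcome in $\Omega_0$ therefore provides the required sequence. ∎

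*Proof of Theorem 1(a).* Let $h=h_F$. The tail assumption gives a constant $0<C<1/c_*$ such that
$$\ln h(x)\le C\ln x\,\ln\ln x\quad\text{for large }x.\tag{8}$$
In particular, $h$ is admissible with $\gamma_0=0$. Suppose that $F$ is not determinate, and take the sequence of Lemma 2. Put
$$v_j=\ln x_j,\qquad\omega_j=\frac{k_j}{k_{j+1}}>1,\qquad d_j=u_{j+1}-u_j+\ln\frac{M(k_j)}{M(k_{j+1})}.$$
The last logarithm lies between $0$ and $r\ln\omega_j$. By (5), property (ii) states that
$$\sum_j\bigl(e^{-A_j}+e^{-B_j}\bigr)<\infty,\quad\text{where}\quad A_j=d_j-(1-\omega_j^{-1})\sigma_j,\quad B_j=(\omega_j-1)\sigma_{j+1}-d_j.\tag{9}$$

*Step 1: growth estimates.* By (i) and (4), $k_jx_{j+1}\ge\delta$ for every $j$. Consequently,
$$\omega_j\le\sigma_j/\delta,\qquad x_{j+2}/x_{j+1}\le\sigma_j/\delta.\tag{10}$$
Since $A_j\to\infty$ and $A_j\le d_j\le\sigma_j+r\ln(\sigma_j/\delta)$, we have $\sigma_j\to\infty$. Then (iii) gives $\sum_{j<N}\eta_j=o(\sum_{j<N}\sigma_j)$. By the definition of $\eta_j$, it follows that $\sum_{j<N}\sigma_j\le3u_{N+1}$ for large $N$.

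For odd $N$, (i) and (8) give $u_N\le Cv_N\ln v_N+O(1)$. As $\sigma_{N-3},\sigma_{N-2}\le3u_N$, (10) yields $v_N-v_{N-2}=O(\ln v_N)$ for odd $N$. Therefore, along all integers,
$$v_{N+1}\sim v_N,\qquad u_N\le(C+o(1))v_N\ln v_N,\qquad-\ln k_N=v_{N+2}-\ln\sigma_N\sim v_N.$$

From now on $N\to\infty$, $v=v_N$, $\ell=\ln v$, and unspecified sums run over $0\le j\le N+3$. We have shown that
$$\sum\sigma_j=O(v\ell),\qquad\sum d_j\le(C+o(1))v\ell,\qquad\sum_{j=1}^N\ln\omega_j\sim v.\tag{11}$$

*Step 2: exceptional indices.* We use the following form of Jensen's inequality. If $J$ has at most $n$ elements, $y_j\ge0$ and $\sum_Jy_j=O(v\ell)$, then
$$\sum_J\ln(1+y_j)\le n\ln\bigl(1+O(v\ell)/n\bigr).\tag{12}$$

By (9), only $O(ve^{-\sqrt\ell})$ indices satisfy $\min(A_j,B_j)<\ell-\sqrt\ell$. All other indices have $d_j\ge\ell/2$, so (11) gives $N=O(v)$.

The errors $\xi_j=|\sigma_j-d_j-d_{j+1}|$ satisfy $\xi_j\le\eta_j+r\ln(\omega_j\omega_{j+1})$. By (iii), (10) and (12), we get $\sum\xi_j=O(v\ln\ell)$.

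Call an index $j\le N$ *regular* if $A_j,B_j\ge\ell-\sqrt\ell$ and $\xi_j,\xi_{j+1}\le\sqrt\ell$. The two preceding estimates show that, for large $N$, at most $v\ell^{-1/3}$ indices are not regular.

*Step 3: the Lyness inequalities.* Put $D_j=(d_j+\sqrt\ell)/(\ell-3\sqrt\ell)$. By (11) and $N=O(v)$,
$$\sum D_j\le(C+o(1))v.$$
For regular $j$ we have $d_j+d_{j+1}+2\sqrt\ell\le\sigma_j+3\sqrt\ell$ and $d_{j+1}+d_{j+2}+2\sqrt\ell\ge\sigma_{j+1}$. The lower bounds for $A_j$ and $B_j$ then give
$$(1-\omega_j^{-1})(D_j+D_{j+1})\le D_j-1,\qquad(\omega_j-1)(D_{j+1}+D_{j+2})\ge D_j+1.$$
The first inequality implies that $D_j>1$ and
$$\omega_j\le\frac{D_j+D_{j+1}}{1+D_{j+1}}.\tag{13}$$
Substituting (13) into the second gives $(D_j-1)(D_{j+1}+D_{j+2})\ge(D_j+1)(D_{j+1}+1)$. This is (6), and it implies $D_{j+2}>1$.

*Step 4: summation.* For $1\le j\le N$, let
$$\Theta_j=\ln\omega_j+\frac12\ln\frac{1+D_{j+1}}{1+D_j}.$$
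The second terms telescope and $D_1\to0$, so (11) gives $\sum_{j=1}^N\Theta_j\ge(1+o(1))v$.

If $j-1$ and $j$ are both regular, then (13) and Lemma 1 give
$$\Theta_j\le\kappa_1\frac{D_j+D_{j+1}}2+\kappa_2\frac{D_{j-1}+D_{j+2}}2.$$
There are at most $2v\ell^{-1/3}$ other indices. For them we use $\Theta_j\le\ln(1+\sigma_j/\delta)+\ln(1+D_{j+1})$, and (12) bounds their total contribution by $O(v\ell^{-1/3}\ln\ell)=o(v)$. Hence
$$(1+o(1))v\le c_*\sum D_j+o(v)\le(c_*C+o(1))v.$$
This contradicts $C<1/c_*$. ∎

### 3.2 Critical and heavy tails

In this subsection, $q$ and $(T_n)$ are defined by (5) with $f=h$. All our examples rely on the following partial converse of Lemma 2.

**Lemma 3.** *Let $h=h_F$ be admissible. Suppose that intervals $I_j=[a_j,b_j]\subset(0,\infty)$, defined for all large $j$, satisfy*
$$h(a_{j+1})\ge4h(b_j),\qquad\sum_j\sup_{t\in I_j}q(t,I_{j+2}^{\,c})<\infty.$$
*Then $F$ is not $(r,\mu)$-determinate.*

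*Proof.* Let $g_0(x)=\sup\{h(y):y\le x,\ y\in\bigcup_iI_{2i}\}$, with $\sup\emptyset=0$. This function is nondecreasing and $0\le g_0\le h$. It equals $h$ on the even intervals and is at most $h/4$ on the odd ones.

Choose an even $j$ such that the tail of the series from $j$ onwards is at most $1/4$. Started in $I_i$ with $i\ge j$, the chain satisfies $T_n\in I_{i+2n}$ for all $n$ with probability at least $3/4$. Since $K^ng_0(t)=h(t)\,\mathbb E[(g_0/h)(T_n)\mid T_0=t]$, we obtain
$$K^ng_0(a_j)\ge\tfrac34h(a_j),\qquad K^ng_0(a_{j+1})\le\tfrac12h(a_{j+1}),\qquad n\ge0.\tag{14}$$

The averages $\bar g_N=N^{-1}\sum_{n<N}K^ng_0$ are nondecreasing, lie between $0$ and $h$, and satisfy $|K\bar g_N-\bar g_N|\le h/N$. By Helly's selection theorem, a subsequence converges pointwise to some $g$. Dominated convergence gives $Kg=g$, and then (1) shows that $g$ is continuous.

Thus $h+g\in\mathcal H$ is invariant under $K$, and by (14) it is not proportional to $h$. Finally, $L_{h+g}$ and $L_h$ are both infinite on $(0,\gamma_0]$, so the exceedance probabilities agree there as well. ∎

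*Proof of Theorem 1(b).* For $j\ge2$, now define
$$d_j=\varphi^3\bigl(\ln j+\sqrt{\ln j}\bigr),\qquad u_j=\sum_{i=2}^{j-1}d_i,\qquad I_j=[\varphi^j,\varphi^{j+1}-1].$$
Let $h$ be the piecewise linear function with $h(0)=0$, $h(\varphi^j)=e^{u_j}$ and $h(\varphi^{j+1}-1)=2e^{u_j}$. As $d_j>\ln8$, we have $h\in\mathcal H$, and the first condition of Lemma 3 holds.

Since $u_j\sim\varphi^3j\ln j$, we have $\ln h(x)\sim c_*^{-1}\ln x\,\ln\ln x$. So $h$ is admissible, and $F=1-\exp(-h^{-1})$ has the stated tail.

Let $j$ be large and $t\in I_j$. By (4), $k(t)\varphi^{j+2}\ge2d_j-1$. For $i\ge0$, put $J_i=[\varphi^{j+i}-1,\varphi^{j+i+1}-1]$. On $J_i$ we have
$$k(t)x\ge s_i:=2(d_j-1)\varphi^{i-2},\qquad \frac{h(x)}{h(t)}\le2e^{u_{j+i}-u_j}\le2e^{id_j+i^2}.$$
Therefore (3) gives
$$q(t,J_i)\le2(1+s_i)^{r-1}\exp(id_j+i^2-s_i).$$
We split the complement of $I_{j+2}$ into four parts.

- For $i=0,1,3$, the number $2\varphi^{i-2}-i$ equals $2\varphi^{-2}$, $\varphi^{-3}$ and $\varphi^{-3}$, respectively. Hence $q(t,J_i)=O(d_j^{r-1}e^{-d_j/\varphi^3})$.
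- For $i\ge4$ we have $i\le1.6\,\varphi^{i-2}$. So, for large $j$ and uniformly in $i$, $q(t,J_i)\le2e^{-s_i/10}$. These terms add up to $O(e^{-d_j/2})$.
- To the left of $J_0$ we have $h\le2e^{u_{j-1}}$, so this part has probability at most $2e^{-d_{j-1}}$.
- The set $J_2\setminus I_{j+2}$ has length $1$. Since $w$ is nondecreasing, the density of $Y_\gamma$ at $x$ is at most $\gamma\mathbb P(Y_\gamma\ge x)\le x^{-1}(1+\gamma x)^re^{-\gamma x}$. As $k(t)x\ge2d_j-2$ on this set, its probability is $O(\varphi^{-j}d_j^r)$.

Altogether,
$$\sup_{t\in I_j}q(t,I_{j+2}^{\,c})=O\Bigl(j^{-1}(\ln j)^{r-1}e^{-\sqrt{\ln j}}\Bigr).$$
This is summable, and Lemma 3 applies. ∎

The distribution just constructed is irregular, but determinacy also fails for familiar models. We write $\asymp$ when the ratio of two quantities is bounded away from zero and infinity.

**Proposition 1.** *Let $F\in\mathcal F$. Under either of the conditions*

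*(i) $1-F(y)\asymp y^{-1/\lambda}$ as $y\to\infty$, for some $\lambda>0$,*

*(ii) $F$ is lognormal,*

*the distribution $F$ is not $(r,\mu)$-determinate for any $r\ge1$ and $\mu\ge0$.*

*Proof.* Let $h=h_F$. Put $p=r$ if $\mu=0$, and $p=1$ otherwise. Then $M(\gamma)\asymp\gamma^p$ as $\gamma\to0$, and $w(x)\asymp x^{p-1}$ for $x\ge1$.

(i) Here $h(x)\asymp e^{\lambda x}$ for $x\ge1$. The expectation $\mathbb Ee^{\lambda Y_\gamma}$ equals $M(\gamma)/M(\gamma-\lambda)$ for $\gamma>\lambda$, and is infinite otherwise. So $h$ is admissible with $\gamma_0=\lambda$, and $L_h(\gamma)\asymp(\gamma-\lambda)^{-p}$ as $\gamma\downarrow\lambda$.

With $\beta=\lambda/p$, it follows that $k(t)-\lambda\asymp e^{-\beta t}$ for large $t$, and that $q(t,\cdot)$ is at most a constant multiple of the density of $Y_{k(t)-\lambda}$. By (3),
$$q\bigl(t,[e^{\beta t/2},e^{2\beta t}]^c\bigr)=O(e^{-\beta t/2}).$$
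Take $I_0=\{R\}$, $I_1=\{8R\}$ and $I_{j+2}=[e^{\beta a_j/2},e^{2\beta b_j}]$, with $R$ large. The inequality $a_{j+1}\ge8b_j$ holds for $j=0,1$. It holds for all $j$ by induction, since it implies $a_{j+3}\ge b_{j+2}^2$. Both conditions of Lemma 3 follow.

(ii) The standard normal quantile of order $1-e^{-x}$ is $\sqrt{2x}+o(1)$. Hence $h(x)\asymp e^{2\lambda\sqrt x}$ for $x\ge1$ and some $\lambda>0$, and $h$ is admissible with $\gamma_0=0$.

Let $T_0=t$ be large, and put $z=\lambda/k(t)$. By (5), the density of $\sqrt{T_1}$ at $y\ge1$ is of exact order
$$\frac{z^{-p}e^{\lambda z}}{h(t)}\,y^{2p-1}e^{-\lambda(y-z)^2/z},$$
and it is at most of this order for $y<1$. Integration gives $h(t)\asymp z^{p-1/2}e^{\lambda z}$ and $\mathbb E(\sqrt{T_1}-z)^2=O(z)$. The first relation shows that $z=2\sqrt t+O(\ln t)$. By Chebyshev's inequality,
$$\mathbb P\bigl(|\ln T_1-\ln(4t)|>t^{-1/8}\bigr)=O(t^{-1/4}).$$
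Lemma 3 now applies to $I_j=\{x:|\ln x-j\ln2|\le\frac14-\frac1j\}$, for large $j$. ∎

## 4 Generalized Pareto distributions, order statistics and $k$-th record values

We first specialize the results to the distributions considered by Arab et al. (2026). Markov's inequality and Theorem 1(a) give the following.

**Corollary 1.** *If $X\sim F\in\mathcal F$ and $\mathbb E\exp(|X|^\epsilon)<\infty$ for some $\epsilon>0$, then $F$ is $(r,\mu)$-determinate for all $r$ and $\mu$.*

This covers all Weibull and gamma distributions. It also covers the IFR, IFRA and NBU members of $\mathcal F$, whose tails decay at least exponentially.

Let $W_\alpha(x)=1-(1-\alpha x)^{1/\alpha}$ be the generalized Pareto distribution, with $W_0$ the standard exponential. Its exceedance probabilities, computed by Arab et al. (2026), form the right-hand side below.

**Corollary 2.** *Fix $r\ge1$ and $\mu\ge0$. The identities*
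$$\mathbb P(X\ge\mathbb EX_{r,\gamma,\mu})=\begin{cases}\exp\Bigl(-\sum_{i=1}^r\frac1{\gamma+(i-1)\mu}\Bigr),&\alpha=0,\\[1ex]\Bigl(\dfrac{M(\gamma)}{M(\gamma+\alpha)}\Bigr)^{1/\alpha},&\alpha\ne0,\end{cases}\qquad\gamma>\max(0,-\alpha),$$
*characterize the type of $W_\alpha$ within $\mathcal F$ if and only if $\alpha\ge0$.*

*Proof.* Apply Corollary 1 when $\alpha\ge0$, and Proposition 1(i) with $\lambda=-\alpha$ when $\alpha<0$. ∎

The order statistic $X_{r:n}$ corresponds to $\mu=1$ and $\gamma=n-r+1$. The $r$-th value of the $k$-th records corresponds to $\mu=0$ and $\gamma=k$. In both models $\gamma\ge1$. We now show that the small parameters allowed by the GOS model are indispensable, however light the tail may be.

**Proposition 2.** *Let $F\in\mathcal F$ and $\mathbb EX_{r,\gamma_1,\mu}<\infty$ for some $\gamma_1>0$. Then there is $G\in\mathcal F$, of a different type, such that $\pi^G_{r,\gamma,\mu}=\pi^F_{r,\gamma,\mu}$ for all $\gamma\ge\gamma_1$.*

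*Proof.* Let $h=h_F$ and $t_1=h^{-1}(L_h(\gamma_1))$. Whether or not $h$ is admissible, $k(t)$ and $Kg(t)$ are defined for $0<t\le t_1$. Put
$$\widetilde Kg(t)=Kg(t\wedge t_1)+h\bigl(t\wedge(t_1+1)\bigr)-h(t\wedge t_1).$$
This operator is order preserving, and it maps nonnegative nondecreasing functions to functions of the same kind. Moreover, $\widetilde Kh\le h$. Hence $\widetilde K^nh$ decreases to a nondecreasing function $g$ with $0\le g\le h$ and $\widetilde Kg=g$.

The last identity shows that $g$ is continuous and that $Kg=g$ on $(0,t_1]$. The increments of $h+g$ are twice those of $h$ on $[t_1,t_1+1]$, and equal to those of $h$ on $[t_1+1,\infty)$. So any $G$ with $h_G=h+g$ has the required properties. ∎

**Corollary 3.** *For fixed $r$, the sequence $\mathbb P(X\ge\mathbb EX_{r:n})$, $n\ge r$, does not determine the type of any $F\in\mathcal F$ with a finite mean. The same holds for the record sequence $\mathbb P(X\ge\mathbb ER_r^{(k)})$, $k\ge1$, provided that $\mathbb ER_r^{(1)}<\infty$.*

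## 5 Varying the common difference

The ambiguity disappears when both parameters vary, even over a small set. The proof uses an expansion around equal parameters, a standard device in equality problems for means; compare Berrone and Moro (1998).

**Proposition 3.** *Let $r\ge2$ and $F,G\in\mathcal F$. If $\pi^F_{r,\gamma,\mu}=\pi^G_{r,\gamma,\mu}<1$ for all $(\gamma,\mu)$ in a nonempty open set $\mathcal O\subset(0,\infty)^2$, then $F$ and $G$ are of the same type.*

*Proof.* Let $h=h_F$, $g=h_G$ and $(\gamma_1,\mu_1)\in\mathcal O$. The expectations are finite at this point, so $\int_0^\infty(g+h)(x)e^{-\gamma_1x}dx<\infty$. In terms of $\theta=\gamma+(r-1)\mu/2$, formula (1) shows that $\mathbb Eh(Y_\gamma)$ equals
$$\Psi_h(\theta,\mu)=\prod_{i=1}^r\Bigl(\theta+\bigl(i-\tfrac{r+1}2\bigr)\mu\Bigr)\int_0^\infty\frac{h(x)e^{-\theta x}}{(r-1)!}\Bigl(\frac{2\sinh(\mu x/2)}\mu\Bigr)^{r-1}dx.$$
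The functions $\Psi_h$ and $\Psi_g$ are real analytic on the convex domain $\theta-(r-1)|\mu|/2>\gamma_1$.

By (2), the map $(\Psi_h,\Psi_g)$ sends an open set into the curve $\{(h(t),g(t)):t>0\}$, which has empty interior. Its Jacobian therefore vanishes on that open set, and hence on the whole domain.

Put $\Lambda_h(\theta)=\Psi_h(\theta,0)=\mathbb Eh(S/\theta)$. Expanding in $\mu$ gives
$$\Psi_h(\theta,\mu)=\Lambda_h(\theta)+\frac{(r-1)\mu^2}{24}\Bigl(\Lambda_h''(\theta)-\frac{2r}\theta\Lambda_h'(\theta)\Bigr)+O(\mu^4).$$
The vanishing of the coefficient of $\mu$ in the Jacobian yields $\Lambda_g'\Lambda_h''=\Lambda_h'\Lambda_g''$.

Both first derivatives are negative, as is seen from $\Lambda_h(\theta)=\int_0^\infty\mathbb P(S>\theta x)\,dh(x)$. So their ratio is constant. Since $\Lambda_g$ and $\Lambda_h$ vanish at infinity, they are proportional. By the uniqueness of Laplace transforms, so are $g$ and $h$. ∎
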